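# Following the Tilted Leader: Oracle Feedback in Online Structured Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether online structured learning can have optimal regret at the computational cost of Follow the Perturbed Leader (FTPL). We give an algorithm that makes one oracle call and $O(d)$ expected arithmetic operations per round. Its regret is the minimax $O(k\sqrt{T\log(ed/k)})$, plus a term polynomial in $d$ and polylogarithmic in $T$. Its perturbation is logconcave and is tuned by the oracle's earlier answers.

We then prove that such feedback is necessary. Every algorithm whose queries ignore the answers has worst-case regret $\tilde\Omega(d^{5/4}\sqrt T)$. This holds even with polynomially many queries per round that depend arbitrarily on past losses, and even if nearly $\sqrt d$ rounds of feedback are allowed. Gaussian FTPL matches this bound up to logarithms.

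## 1. Introduction

Many sequential decisions are combinatorial objects, such as routes, rankings and spanning trees. In online structured learning a decision is a vector in a set $\mathcal X\subseteq\{0,1\}^d$ with at most $k$ ones. The learner accesses $\mathcal X$ through an offline linear optimization oracle.

There are two classical algorithms for this problem. Component Hedge has optimal regret, but every round requires a projection onto the convex hull of $\mathcal X$ and a decomposition into vertices. FTPL adds noise to the cumulative loss and calls the oracle once.

Cohen & Hazan (2015) showed that this simplicity has a price. When $k=\Theta(d)$, a large class of IID logconcave perturbations has regret $\Omega(d^{5/4}\sqrt T)$, whereas the optimum is $\Theta(d\sqrt T)$. They conjectured that dependent perturbations can close the gap.

We locate the source of the gap. FTPL never uses one answer of the oracle to choose a later query, and we show that this alone forces the exponent $5/4$. Independence, logconcavity and the small number of calls play no role. Once the perturbation may depend on the answers, one call and linear time per round suffice for optimal regret over long horizons.

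### 1.1. Related work

FTPL is due to Hannan (1957) and Kalai & Vempala (2005). For structured problems, Neu & Bartók (2013) and Cohen & Hazan (2015) bound its regret by $\tilde O(k^{3/2}\sqrt T)$. The Euclidean analysis of Abernethy et al. (2014, Section 4.3) gives $O(d^{5/4}\sqrt T)$ for Gaussian noise. Koolen et al. (2010) introduced Component Hedge and identified the minimax rate.

Dropout (Van Erven et al., 2014) and optimistic FTPL (Suggala & Netrapalli, 2020) use perturbations that depend on past losses. Negrea et al. (2026) analyze anisotropic Gaussian noise and suggest learning its covariance from the losses. The lower bound of Cohen & Hazan covers none of these schemes.

With one oracle call per round, Online Frank–Wolfe has regret of order $T^{3/4}$ (Hazan & Kale, 2012). Garber & Hazan (2016) obtain $\sqrt T$ on polytopes, with an extra factor that depends on the dimension and the geometry. Weibel et al. (2026) and Aggarwal (2026) show that $T^{3/4}$ is optimal when the dimension grows with $T$. We study the opposite regime, $T\gg d$. Like that of Weibel et al., our lower bound hides a chain from the learner, an idea that goes back to Nemirovski & Yudin (1983).

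Our potential is a soft infimal convolution, known in optimization as local entropy (Chaudhari et al., 2018). We sample with the proximal sampler of Lee et al. (2021), implemented for Lipschitz potentials as in Gopi et al. (2022). Reusing old perturbed leaders is an idea of Kalai & Vempala (2005). Preparing the next block's decisions during the current block is standard in projection-free learning.

### 1.2. Contributions

- We give an explicit logconcave perturbation, depending on the cumulative loss and on $\mathcal X$, for which FTPL has regret at most $7k\sqrt{T\log(ed/k)}$ (theorem 1). We implement it with one oracle call, $O(d)$ expected time per round and $\tilde O(d)$ memory, at an additive cost of $\tilde O(d^{9/2}/k^2)$ (theorem 3).
- We prove a lower bound of $\tilde\Omega(d^{5/4}\sqrt T)$ for all algorithms that make polynomially many queries but rarely feed the answers back into them (theorem 6). Gaussian FTPL is therefore optimal in this class, up to logarithms.

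## 2. Preliminaries

### 2.1. Online structured learning

In round $t\in[T]$ the learner plays $x_t\in\mathcal X$, observes $\theta_t\in[0,1]^d$ and loses $\langle x_t,\theta_t\rangle$. The adversary is oblivious. We write $\Theta_t=\sum_{\tau<t}\theta_\tau$ and

$$\mathrm{Regret}=\sum_{t=1}^T\langle x_t,\theta_t\rangle-\min_{x\in\mathcal X}\langle x,\Theta_{T+1}\rangle .$$

On a query $z\in\mathbb R^d$ the oracle returns $\hat x(z)\in\arg\min_{x\in\mathcal X}\langle x,z\rangle$, breaking ties lexicographically. This also gives the value $\phi(z)=\min_{x\in\mathcal X}\langle x,z\rangle$. The function $\phi$ is concave and Lipschitz, and $\nabla\phi=\hat x$ almost everywhere.

Real arithmetic, elementary functions and scalar random draws have unit cost. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(dT)$.

### 2.2. Oracle feedback

An *$(N,r)$-algorithm* consists of a generator and a selector. The generator knows $d$, $k$, $T$, the past losses and the random bits, but not $\mathcal X$. A round proceeds as follows.

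1. The generator outputs a list of $N$ queries, and the oracle answers them.
2. The algorithm may *refresh*: the generator is shown all answers received so far, and step 1 is repeated. This decision may depend on the answers, the past losses and the random bits. At most $r$ refreshes are allowed in the entire game.
3. The selector plays one of the answers to the last list. It may know $\mathcal X$ completely.

Computation and memory are unrestricted.

#### 2.2.1. Examples

**Perturbed leaders** FTPL is a $(1,0)$-algorithm whenever its noise is chosen without knowledge of $\mathcal X$. The noise may be correlated, heavy-tailed, time-varying, or any function of the past losses.

**Sampling and caching** Suppose an algorithm makes $N$ queries in total, none depending on an answer, and then reweights and replays the answers in any way. It is an $(N,0)$-algorithm, since old queries can be listed again.

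**Forecasts** A $(1,0)$-algorithm is a forecaster to whom an unknown agent best responds. Its worst-case regret is a vector-valued analogue of the U-calibration error of Kleinberg et al. (2023).

## 3. Our algorithm

Let $\beta=d/k$ and $\Lambda=\log(ed/k)$, and define

$$S(\gamma)=\sum_{i=1}^d\log\Big(1+\frac{e^{\gamma_i}}{\beta}\Big),\qquad Q(\gamma)=\tfrac12\|\gamma\|_2^2+\beta S(\gamma).$$

For $a\in\mathbb R^d$, let $\pi_a$ be the distribution with density

$$\pi_a(z)\propto\exp\big(\beta\phi(z)-Q(z-a)\big).$$

---
**Algorithm 1** Follow the tilted leader

Input: $\eta>0$. In round $t$, set $a_t=\Theta_t/\eta$, draw $z_t\sim\pi_{a_t}$ and play $x_t=\hat x(z_t)$.

---

With $\gamma_t=z_t-a_t$, the point $x_t$ minimizes $\langle x,\Theta_t+\eta\gamma_t\rangle$. So this is FTPL with a logconcave perturbation. The factor $e^{\beta\phi}$ couples the coordinates and favors perturbations under which even the best decision does poorly.

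Any randomized algorithm can be written as FTPL with some law depending on $\mathcal X$ and the losses. What matters here is that a single oracle call evaluates the density up to normalization.

**Theorem 1.** *For every $\mathcal X$ and $\eta>0$, algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}]\le 4\eta k\Lambda+\frac{3kT}{\eta}.$$

*For $\eta=\sqrt{T/\Lambda}$ the bound is $7k\sqrt{T\Lambda}$.*

We use the potential method of Abernethy et al. (2014), with an exponential mean in place of their expectation:

$$\Psi(a)=\frac1\beta\log\mathbb E_{\gamma\sim\mathcal N(0,I)}\exp\big(\beta[\phi(a+\gamma)-S(\gamma)]\big).\tag{1}$$

Both $\phi$ and $S$ are Lipschitz, so we may differentiate under the integral. This gives $\nabla\Psi(a)=\mathbb E_{z\sim\pi_a}[\hat x(z)]$.

*Proof of theorem 1.* Lemma 2 below shows that $-\langle\theta,\nabla^2\Psi(a)\theta\rangle\le6k$ whenever $\|\theta\|_\infty\le1$. Taylor's theorem then gives

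$$\mathbb E\langle x_t,\theta_t\rangle\le\eta\big(\Psi(a_{t+1})-\Psi(a_t)\big)+3k/\eta .\tag{2}$$

Since $\gamma_i\le\log\beta+\log(1+e^{\gamma_i}/\beta)$, every $x\in\mathcal X$ satisfies

$$\langle x,\gamma\rangle\le k\log\beta+S(\gamma).\tag{3}$$

Applying (3) to $\hat x(a)$ gives $\phi(a+\gamma)-S(\gamma)\le\phi(a)+k\log\beta$. Hence $\Psi(a)\le\phi(a)+k\log\beta$.

Applying (3) to $-\gamma$ gives $\phi(\gamma)\ge-k\log\beta-S(-\gamma)$. For Gaussian $\gamma$ we have $\mathbb E S(\pm\gamma)\le d\sqrt e/\beta=\sqrt e\,k$. By Jensen's inequality,

$$\Psi(0)\ge\mathbb E[\phi(\gamma)-S(\gamma)]\ge-k\log\beta-2\sqrt e\,k .$$

Therefore $\eta(\Psi(a_{T+1})-\Psi(0))\le\phi(\Theta_{T+1})+4\eta k\Lambda$. Summing (2) over $t$ finishes the proof. □

**Lemma 2.** *For all $a$ and all $\|\theta\|_\infty\le1$, we have $-\langle\theta,\nabla^2\Psi(a)\theta\rangle\le6k$.*

*Proof.* Expectations are over $z\sim\pi_a$, and $\gamma=z-a$. Write the integral in (1) in the variable $z$, so that $a$ appears only in $Q(z-a)$. Differentiating twice,

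$$\beta\nabla^2\Psi(a)=\mathrm{Cov}(\nabla Q(\gamma))-\mathbb E\nabla^2Q(\gamma)\succeq-\mathbb E\nabla^2Q(\gamma).$$

Let $p(s)=e^s/(\beta+e^s)$. Then $\partial_iQ=\gamma_i+\beta p(\gamma_i)$, and $\nabla^2Q$ is diagonal with entries $1+\beta p(\gamma_i)(1-p(\gamma_i))$. Thus

$$-\langle\theta,\nabla^2\Psi(a)\theta\rangle\le k+\sum_i\mathbb E\,p(\gamma_i).$$

Let $\chi(s)=\min\{\max\{s,0\},1\}$. Integration by parts in coordinate $i$ gives

$$\mathbb E\big[\chi(\gamma_i)\big(\gamma_i+\beta p(\gamma_i)-\beta\hat x(z)_i\big)\big]=\mathbb E\chi'(\gamma_i)\le1 .$$

As $\chi(s)s\ge0$, it follows that $\mathbb E[p(\gamma_i)\mathbf 1_{[\gamma_i\ge1]}]\le\mathbb E\hat x(z)_i+1/\beta$. Also $p(s)\le e/\beta$ for $s<1$. Summing over $i$ gives $\sum_i\mathbb E\,p(\gamma_i)\le(2+e)k$, and $3+e<6$. □

### 3.1. One oracle call per round

**Theorem 3.** *There is an algorithm that makes one oracle call and $O(d)$ expected arithmetic operations in each round, stores $O(d\log(2dT))$ numbers, and on every $\mathcal X$ satisfies*

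$$\mathbb E[\mathrm{Regret}]\le7k\sqrt{T\log(ed/k)}+\tilde O\big(d^{9/2}/k^2\big).$$

For $k=\Theta(d)$ this is $O(d\sqrt T)+\tilde O(d^{5/2})$. It is minimax optimal once $T$ exceeds $d^3$ by a polylogarithmic factor.

Call a density $\mu$-strongly logconcave if it remains logconcave after multiplication by $e^{\mu\|z\|_2^2/2}$. Every $\pi_a$ is $1$-strongly logconcave. We use two known facts.

- **Concentration** (Ledoux, 2001, Chapter 5). If $\nu$ is $\sigma^{-2}$-strongly logconcave and $F$ is $\lambda$-Lipschitz, then $\mathbb E_\nu e^{s(F-\mathbb E_\nu F)}\le e^{s^2\sigma^2\lambda^2/2}$ for all real $s$.
- **The proximal sampler** (Chen et al., 2022, Theorem 3). Let $\pi$ be $1$-strongly logconcave and $h>0$. From $z$, draw $y\sim\mathcal N(z,hI)$, and then draw $z'$ with density proportional to $\pi(z')e^{-\|z'-y\|_2^2/2h}$. Each such step divides the KL divergence to $\pi$ by at least $(1+h)^2$.

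Fix an integer $m\ge1$. Given points $z_0,\dots,z_m$ and a function $F$, the procedure $\mathrm{Select}(F)$ scans $i=1,\dots,m$ and accepts $z_i$ with probability $\min\{1,\frac12e^{F(z_i)-F(z_0)}\}$. It returns the first accepted point, or $z_0$ if there is none.

**Lemma 4.** *Let $z_0,\dots,z_m$ be IID from a $\sigma^{-2}$-strongly logconcave $\nu$, and let $F$ be $\lambda$-Lipschitz with $\sigma^2\lambda^2\le1/(9m)$. Then the output of $\mathrm{Select}(F)$ is within total variation distance $7e^{-m/4}$ of $\nu'\propto e^F\nu$.*

*Proof.* Let $E=\{z:|F(z)-\mathbb E_\nu F|\le1/3\}$. By concentration, $\nu(E^c)\le2e^{-m/2}$. By the Jensen and Cauchy–Schwarz inequalities,

$$\nu'(E^c)\le\mathbb E_\nu\big[e^{F-\mathbb E_\nu F}\mathbf 1_{E^c}\big]\le e^{1/9}\sqrt{\nu(E^c)}\le2e^{-m/4}.$$

All $m+1$ points lie in $E$ except with probability $2(m+1)e^{-m/2}\le4e^{-m/4}$. Condition on this event and on $z_0$. The acceptance probabilities are then proportional to $e^{F(z_i)}$ and lie in $[1/4,1]$. So the first accepted point has law $\nu'(\cdot\mid E)$, and no point is accepted with probability at most $(3/4)^m\le e^{-m/4}$. Adding the three errors proves the lemma. □

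Set

$$G=\beta\sqrt d,\qquad h=\frac1{9mG^2},\qquad K=\lceil m/h\rceil,\qquad B=(m+1)^2K .$$

**Lemma 5.** *Given $a$, one can produce a point $z$ together with $\hat x(z)$, such that $z$ is within total variation distance $8Ke^{-m/4}$ of $\pi_a$. This takes $(m+1)K$ oracle calls, $O(d)$ operations per call and $O(md)$ memory.*

*Proof.* Let $F_a(z)=\beta\phi(z)-\beta S(z-a)$. Its partial derivatives lie in $[-\beta,\beta]$, so it is $G$-Lipschitz. Moreover, $\pi_a\propto e^{F_a}\mathcal N(a,I)$.

Start the proximal sampler from $\mathcal N(a,I)$. The initial KL divergence is $\log\mathbb Ee^{F_a-\mathbb EF_a}\le G^2/2$, with expectations under that Gaussian. By Pinsker's inequality, the distance after $K$ exact steps is at most $G(1+h)^{-K}\le Ge^{-m/2}\le Ke^{-m/4}$.

In each step, the conditional law of $z'$ is proportional to

$$e^{F_a}\cdot\mathcal N\Big(\frac{y+ha}{1+h},\frac{h}{1+h}I\Big).$$

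Draw $m+1$ points from this Gaussian, query the oracle at each to evaluate $F_a$, and apply $\mathrm{Select}(F_a)$. Since $hG^2=1/(9m)$, lemma 4 bounds the error of the step by $7e^{-m/4}$. The errors add up over the $K$ steps. The final point is one of the queries, so its answer is available. □

---
**Algorithm 2** Follow the tilted leader with one call per round

Divide time into blocks of $B$ rounds.

- At the start of each block, freeze $a=\Theta_t/\eta$. During the block, run the sampler of lemma 5 independently $m+1$ times, advancing it by one oracle call per round. Store $a$, the samples and their answers.
- In the first block, play the answer to the current call.
- In round $t$ of a later block, take the vector $a$ and the samples of the *previous* block. Apply $\mathrm{Select}$ to them with $F(z)=Q(z-a)-Q(z-a_t)$, where $a_t=\Theta_t/\eta$. Play the stored answer of the selected point.

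---

The last step needs no oracle call, because $\phi$ cancels in the ratio $\pi_{a_t}/\pi_a\propto e^F$. It brings the old samples up to date, so the regret bound suffers no delay factor.

*Proof of theorem 3.* Since $B=O(m^4d^3)$, we can choose $m=O(\log(2dT))$ with $9Be^{-m/4}\le1/(mT)$. Let $\eta_0=8\sqrt m\,GB$ and $\eta=\max\{\sqrt{T/\Lambda},\eta_0\}$.

Consider a round $t$ after the first block. The vectors $a$ and $a_t$ are deterministic, and $\|a-a_t\|_\infty\le2B/\eta$. Since $0\preceq\nabla^2Q\preceq(5\beta/4)I$, the Lipschitz constant of $F$ is at most $5GB/(2\eta)\le1/(3\sqrt m)$.

By lemmas 4 and 5, the total variation distance between the selected point and $\pi_{a_t}$ is at most

$$7e^{-m/4}+8(m+1)Ke^{-m/4}\le9Be^{-m/4}\le\frac1{mT}.$$

Losses lie in $[0,k]$, so the expected regret exceeds that of algorithm 1 by at most $kB+k$. By theorem 1 it is at most

$$7k\sqrt{T\Lambda}+4k\Lambda\eta_0+k(B+1).$$

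Since $\eta_0=O(m^{9/2}d^{9/2}/k^3)$, this is the stated bound.

The algorithm stores $O(m)$ vectors, and each candidate examined in the last step costs $O(d)$. Outside an event of probability $1/(mT)$, every candidate is accepted with probability at least $1/4$. The expected number examined is therefore $O(1)$. □

## 4. Lower bound

The queries of algorithm 2 depend on earlier answers throughout the game. We now show that such dependence cannot be avoided.

**Theorem 6.** *There is a constant $c>0$ with the following property. Let $d\ge2$, $T\ge d^{3/2}$ and $r\le c\sqrt d/\log^3(dNT)$. For every $(N,r)$-algorithm there are a set $\mathcal X\subseteq\{0,1\}^d$ with $k=\Theta(d)$ and a fixed loss sequence such that*

$$\mathbb E[\mathrm{Regret}]\ge c\,\frac{d^{5/4}\sqrt T}{\log^4(dNT)} .$$

We prove this in section 4.3. The case without refreshes contains the main ideas, and there the logarithm does not involve $T$.

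**Theorem 7.** *For $r=0$, theorem 6 holds with $\log^4(dN)$ in place of $\log^4(dNT)$.*

Informally, $\mathcal X$ is a union of about $\sqrt d$ pieces, and the game has one phase for each piece. In phase $j$, the earlier pieces are penalized and the oracle never returns the later ones. The answers from piece $j$ carry a hidden bias of order $d$. The losses drift along this bias too slowly to be detected within the phase. Up to logarithms, each phase costs $d\sqrt{T/\sqrt d}$.

**Conventions.** We work with sign vectors of length at most $d/2$ and losses in $[-1,1]$. To return to the setting of section 2, replace each coordinate $u$ of a decision or loss by the pair $(\frac{1+u}2,\frac{1-u}2)$, and pad with zeros. This halves the regret.

Lexicographic tie-breaking is equivalent to a small change in the query that does not depend on $\mathcal X$. So we may assume that each query gives distinct values to distinct sign vectors.

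**Parameters.** Let $g$ be the least multiple of $16$ with $g\ge C\log(dN)$, for a large constant $C$. If $g^{16}>d$, the claim follows from the standard $\Omega(d\sqrt T)$ bound for the full cube with IID sign losses. Otherwise let $\kappa=g^3$, let $n$ be the largest multiple of $\kappa$ not exceeding $d/4$, and set

$$M=\frac n{2g},\quad\Delta=\lceil5\sqrt{n\kappa}\rceil,\quad J=\Big\lfloor\frac n{512\Delta}\Big\rfloor,\quad L=\Big\lfloor\frac nJ\Big\rfloor,\quad\ell=\Big\lfloor\frac TJ\Big\rfloor,\quad\epsilon=\frac1{\sqrt{\kappa\ell}} .$$

Then $J=\Theta(\sqrt{n/\kappa})$, $\Delta\le M/40$ and $L\ge g$. The assumption $T\ge d^{3/2}$ gives $\ell\ge256J^2$, and hence $\epsilon n\le L/4$.

**The set.** A decision consists of a *label*, made of $J$ segments of length $L$, and a *body* in $\{\pm1\}^n$. The body coordinates are split into $\kappa$ fixed blocks of equal size, and $\alpha(i)$ denotes the block of coordinate $i$.

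For each $j\in[J+1]$, draw hidden data $\omega_j$ with the following independent uniform components:

- a password $p_j\in\{\pm1\}^L$;
- vectors $v_j,w_j\in\{\pm1\}^n$ and $b_j\in\{\pm1\}^\kappa$;
- a permutation of $[n]$, which cuts the body into a *barrier* of $n/2$ coordinates and $M$ *groups* of $g$ coordinates.

The first coordinate of each group is its *head*. The first $M/2$ groups are *planted*, and the rest are *movable*. Put $s_j(i)=b_j(\alpha(i))\,v_j(i)$. For an orientation $o\in\{\pm1\}^\kappa$, define the center

$$c_j^o(i)=\begin{cases}s_j(i)&\text{if $i$ is a planted head,}\\ o(\alpha(i))\,v_j(i)&\text{if $i$ is a movable head,}\\ w_j(i)&\text{otherwise.}\end{cases}$$

Let $R_j=4(J+1-j)\Delta\le n/128$. A body belongs to $Y_j$ if, for some $o$, it differs from $c_j^o$ in at most $R_j$ barrier coordinates and in at most $g/16$ coordinates of each group.

A label belongs to $P_j$ if its first $j-1$ segments are $p_1,\dots,p_{j-1}$ and, when $j\le J$, its $j$-th segment differs from $p_j$ in at least $L/4$ coordinates. Piece $j$ is $P_j\times Y_j$, and $\mathcal X$ is the union of these $J+1$ disjoint pieces.

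**The losses.** There are $J$ phases of $\ell$ rounds, followed by zero losses. In phase $j$, the loss vector is $-p_i$ on each segment $i<j$ and zero on the other segments. On body coordinate $i$ it is $\xi_t(\alpha(i))\,v_j(i)$. Given the hidden data, the $\xi_t(\alpha)$ are independent signs with mean $\epsilon\,b_j(\alpha)$. The mean loss vector on the body is thus $\epsilon s_j$.

Call a query *good for $j$* if

1. its answer lies in one of the pieces $1,\dots,j$, and
2. its minimizer $x$ over $Y_j$ satisfies $\langle s_j,x\rangle\ge n/(16g)$.

*Proof of theorem 7.* Fix $j\le J$, a query and $v_j$. By lemmas 8 and 9 below, the query is good for $j$ except with probability $2n^3e^{-g/512}$. We deduce the following.

> **(★)** Suppose a list of $N$ queries depends on $\omega_j,\dots,\omega_{J+1}$ only through the losses of phase $j$. Then all its queries are good for $j$, except with probability $\delta=\sqrt{2eNn^3}\,e^{-g/1024}$.

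To see this, let $\Pr_0$ be the law under which the signs $\xi_t$ of phase $j$ are uniform. Under $\Pr_0$ the list depends on these hidden data only through $v_j$. The failure probability is then at most $2Nn^3e^{-g/512}$.

The likelihood ratio of the true law to $\Pr_0$ is $\prod_{t,\alpha}(1+\epsilon b_j(\alpha)\xi_t(\alpha))$. Its second moment under $\Pr_0$ is $(1+\epsilon^2)^{\kappa\ell}\le e$. The Cauchy–Schwarz inequality gives (★).

Choose a comparator in piece $J+1$ whose body depends only on $\omega_{J+1}$. Its label loss is minimal in every round, and its expected body loss is zero.

For a round $t$ of phase $j$, let $\rho_t$ be the learner's excess label loss plus $\epsilon\langle s_j,x\rangle$, where $x$ is the body played. Given the hidden data, $\xi_t$ is independent of the play. Hence $\mathbb E[\mathrm{Regret}]\ge\sum_t\mathbb E\rho_t$.

We always have $\rho_t\ge-\epsilon n$. If all queries on the list are good for $j$, then

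$$\rho_t\ge\frac{\epsilon n}{16g}.\tag{4}$$

For an answer in piece $j$, this is condition 2. An answer in an earlier piece has excess label loss at least $L/2$, so $\rho_t\ge L/2-\epsilon n\ge\epsilon n$.

Without refreshes, (★) applies to every list of phase $j$, and $\delta\le1/(64g)$ for large $C$. Therefore $\mathbb E\rho_t\ge\epsilon n/(32g)$, and

$$\mathbb E[\mathrm{Regret}]\ge\frac{J\ell\epsilon n}{32g}\ge\frac{n\sqrt{JT/2}}{32g^{5/2}}=\Omega\Big(\frac{d^{5/4}\sqrt T}{g^{13/4}}\Big).\tag{5}$$

The set and the losses are independent of the learner's random bits, so some fixed realization attains this bound. □

### 4.1. Later pieces stay hidden

**Lemma 8.** *Fix $j\le J$, a query and $v_j$. Condition 1 fails with probability at most $n^3e^{-g/512}$.*

*Proof.* We first compare labels. By Hoeffding's inequality, except with probability $e^{-L/8}$, the unconstrained minimizer on segment $j$ differs from $p_j$ in at least $L/4$ coordinates. In that case the minimum over $P_j$ is no larger than the minimum over any later $P_{j'}$. Since there are no ties, it suffices to prove the same for the bodies.

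Let $z$ be the body part of the query and $u=-\mathrm{sign}(z)$. Call $|z_i|$ the weight of coordinate $i$. Let $H_\tau$ be the set of the $\tau$ heaviest coordinates. Let $\lambda_\tau\ge0$ be the gap between the $\tau$-th and $(\tau+1)$-st largest weights, taking the $(n+1)$-st to be zero. Then

$$\langle z,x-u\rangle=2\sum_{\tau=1}^n\lambda_\tau\,\big|\{i\in H_\tau:x_i\ne u_i\}\big| .$$

Call $i$ a *mismatch* if the center differs from $u$ at $i$. The optimum in a Hamming ball spends its radius on correcting the heaviest mismatches. So the minimum of $\langle z,x-u\rangle$ over $Y_j$ is $2\min_o\sum_\tau\lambda_\tau D_j^o(\tau)$, where

$$D_j^o(\tau)=\big(A_j(\tau)-R_j\big)_++W_j^o(\tau).$$

Here $A_j(\tau)$ counts the barrier mismatches in $H_\tau$, and

$$W_j^o(\tau)=\sum_{\text{groups}}\big(\#\{\text{mismatches of the group in }H_\tau\}-g/16\big)_+ .$$

It is enough to show that

$$D_j^{-b_j}(\tau)\le D_{j'}^o(\tau)\qquad\text{for all }\tau,\ o\text{ and }j'>j.\tag{6}$$

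*Means.* For every $j'\ge j$ we have $\mathbb EA_{j'}(\tau)=\tau/4$. For $j'>j$ and fixed $o$, the center $c_{j'}^o$ is uniform and independent of the permutation. Thus $\overline W(\tau)=\mathbb EW_{j'}^o(\tau)$ depends on neither $j'$ nor $o$.

For piece $j$, condition on $b_j$ and take $o=-b_j$. Half of the groups have center $s_j(i)$ at their head $i$, and half have $-s_j(i)$. The groups are identically distributed, and each has only one head. On average, a group therefore contributes exactly what it would with a uniformly random sign at its head. Hence $\mathbb EW_j^{-b_j}(\tau)=\overline W(\tau)$, however $z$ is related to $v_j$.

*Deviations.* These statistics are functions of a uniform permutation and $n$ independent signs. A transposition changes each by at most $2$, and a sign flip by at most $1$. By Azuma's inequality for the exposure martingale (McDiarmid, 1989), each deviates from its mean by more than $\Delta$ with probability at most

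$$2e^{-\Delta^2/(10n)}\le2e^{-5\kappa/2}.\tag{7}$$

There are at most $2n(J+1)2^\kappa$ such statistics, so we may assume that none of them deviates.

By Hoeffding's inequality for sampling without replacement, we may also assume that no group of piece $j$ contains more than $g/16$ coordinates of $H_{n/32}$. This fails with probability at most $Me^{-g/512}$.

*Comparison.* Recall that $R_j-R_{j'}\ge4\Delta$. If $\tau\le n/32$, then $W_j^{-b_j}(\tau)=0$ and $A_j(\tau)-R_j\le A_{j'}(\tau)-R_{j'}$, which gives (6). If $\tau>n/32$, then $\tau/4\ge R_j$, so

$$D_j^{-b_j}(\tau)\le\frac\tau4-R_j+\overline W(\tau)+2\Delta\le\frac\tau4-R_{j'}+\overline W(\tau)-2\Delta\le D_{j'}^o(\tau).$$

The failure probabilities sum to at most $n^3e^{-g/512}$. □

### 4.2. The current piece is biased

**Lemma 9.** *Fix $j\le J$, a query and $v_j$. Condition 2 fails with probability at most $3e^{-g/512}$.*

*Proof.* We drop the index $j$ and keep the notation of lemma 8. The set $Y$ is a product of the barrier part, the movable part and the individual planted groups. The minimizer $x$ depends on $b$ only in the planted groups, and in each of them only through the center's value at the head.

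Call a planted group *forced* if at least $g/16$ of its other members are mismatches heavier than its head. This does not depend on $b$. There are two cases.

- In a forced group, the radius is used up before the head is reached. So $x_i=s(i)$ at the head, and the other coordinates do not depend on $b$.
- In an unforced group, $x_i=u_i$ at the head. Flipping the center's value there uses or frees one unit of radius, which changes at most one coordinate of $x$.

Consequently

$$x=\bar x+\sum_{\text{planted heads }i}b(\alpha(i))\,e^{(i)},$$

where $\bar x\in[-1,1]^n$ and the vectors $e^{(i)}$ do not depend on $b$. Each $e^{(i)}$ has at most one nonzero entry, equal to $\pm1$. For a forced group that entry is $v(i)$, at position $i$. Therefore

$$\langle s,x\rangle\ge\langle s,\bar x\rangle+\#\text{forced}-\#\text{unforced}.$$

The rank of a head within its group is uniform. So at least $g/6$ members are heavier than it with probability at least $5/6-1/g$. Each of them is independently a mismatch with probability $1/2$. A planted group is thus forced with probability at least $5/6-1/g-e^{-g/192}\ge4/5$.

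The bound (7) also applies to the number of forced groups, and $\Delta\le M/40$. Except with probability $2e^{-5\kappa/2}$, at least $3M/8$ of the $M/2$ planted groups are forced. In that case $\#\text{forced}-\#\text{unforced}\ge M/4=n/(8g)$.

Finally, given $v$, $w$ and the permutation, $\langle s,\bar x\rangle$ is a sum of $\kappa$ independent signs with coefficients at most $n/\kappa$ in absolute value. By Hoeffding's inequality it is below $-n/(16g)$ with probability at most $e^{-\kappa/(512g^2)}=e^{-g/512}$. □

### 4.3. A few rounds of feedback

*Proof of theorem 6.* Use the same construction with $g\ge C\log(dNT)$. For small $c$ we have $r\le J/(64g)$, and for large $C$ we have $(r+1)T\delta\le1/(128g)$. We show that each refresh rescues at most one phase.

Define a *clean run* of the generator, which maintains an index $f$, initially $1$. A list issued in phase $j$ is answered using only the pieces up to $\max\{f,j\}$. A refresh in phase $j$ sets $f\leftarrow\max\{f,j\}+1$.

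The clean history up to a refresh, including its time and the new value of $f$, is determined by $\omega_1,\dots,\omega_{f-1}$, the losses so far and the random bits. Conditionally on these, $\omega_f,\dots,\omega_{J+1}$ and the signs $\xi_t$ of phases $f,\dots,J$ have their original law.

Consider the start of the game or one of the refreshes, and any round $t$ from then on, in some phase $j$. Take the list that the generator would issue in round $t$ if no further refresh occurred, and put $i=\max\{f,j\}$. This list depends on $\omega_i,\dots,\omega_{J+1}$ only through the losses of phase $i$. If $i\le J$, then by (★) its queries are good for $i$, except with conditional probability $\delta$. If $i>J$, the clean answers are the true ones by definition.

By a union bound, all these lists with $i\le J$ are good, except with probability $1/(128g)$. On this event the clean and true answers agree by condition 1. By induction the two runs coincide, and (4) holds in every round of phase $j$ that is played with $f\le j$.

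A refresh that raises the index to $f$ adds only phase $f-1$ to the phases that can contain a round with $f>j$. So there are at most $r$ such phases, and on the good event

$$\sum_t\rho_t\ge\ell\epsilon n\Big(\frac{J-r}{16g}-r\Big)\ge\frac{J\ell\epsilon n}{32g}.$$

Off this event, $\sum_t\rho_t\ge-J\ell\epsilon n$. Hence $\mathbb E[\mathrm{Regret}]\ge J\ell\epsilon n/(64g)$, and we conclude as in (5). □

## 5. Discussion and future work

For $k=\Theta(d)$ and long horizons, the two rates in the literature correspond to two ways of using the oracle. Without feedback the best regret is $d^{5/4}\sqrt T$ up to logarithms, and polynomially many calls per round do essentially no better than one. With feedback, one call and linear time per round give $d\sqrt T$.

This confirms the conjecture of Cohen & Hazan (2015) on dependent perturbations, provided that the law may depend on $\mathcal X$ and on the cumulative loss. Theorem 7 refutes it for every scheme that does not depend on $\mathcal X$. Our theorems do not address fixed laws tailored to a particular set.

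We have not optimized the additive term in theorem 3, and we make no claim about practical performance. That term is polynomial in $d$ even when $k$ is small. Algorithm 2 also reuses its samples, so its analysis needs an oblivious adversary.

The lower bound concerns dense sets. We do not know whether $k^{3/2}\sqrt T$ is the best regret without feedback when $k\ll\sqrt d$.
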